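# A Self-Certifying Pattern Matching Predictor for Mixing Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider universal prediction when the predictor may abstain. Such a predictor is *reliable* if, almost surely, its excess error over the optimal predictor tends to zero along the times at which it speaks. We construct a single predictor, called *Certified Pattern Matching* (CPM), that is reliable for every $\psi$-mixing source over a finite alphabet and abstains on a set of times of density zero. No mixing rate, positivity or continuity is assumed. For this class, the best earlier guarantee known to us allowed $O(\log^* n)$ predictions in the first $n$ steps. We also find the exact price of reliability: a budget of $b(n)$ abstentions suffices if and only if $b(n)\ge n^{1-o(1)}$. The result fails for $\phi$-mixing sources, even with an exponential rate. The proof rests on a rigidity property of $\psi$-mixing. This property also shows that every such source, however slowly it mixes, forgets its remote past outside an event of exponentially small probability.

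**Index Terms:** Universal prediction, pattern matching, context selection, intermittent estimation, almost sure consistency, mixing sources.

## 1 Introduction

A prediction is more useful when it comes with an indication of whether it can be trusted. The theory of universal prediction mostly provides guarantees on average (cf. [1]). They say that poor decisions are rare, but they do not say which decisions are the poor ones. In this paper we show that for mixing sources a pattern matching predictor can recognize these decisions in advance, from the data alone.

We first state the problem. A stationary source with unknown law $P$ emits symbols $X_1,X_2,\ldots$ from an alphabet $\mathcal A$ of finite size $V\ge2$. We write $X_i^j=X_i\ldots X_j$. The probability of a word $w$ is $P(w)$, and $P(y|w)=P(wy)/P(w)$. After seeing $X_1^n$, a *selective predictor* either abstains, or *speaks* by naming a symbol $\hat X_{n+1}$. In the latter case its *excess error* is

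$$\mathcal E_n=\max_{a\in\mathcal A}P(a|X_1^n)-P(\hat X_{n+1}|X_1^n).$$

The predictor is **reliable** for $P$ if, almost surely, for every $\varepsilon>0$ it speaks with $\mathcal E_n>\varepsilon$ only finitely often. We want a reliable predictor that speaks as often as possible.

**Example 1:** *Markov Sources.* Suppose that $P$ is an ergodic Markov source of known order. There are finitely many contexts, and the empirical law of the next symbol converges for each of them. The majority rule is therefore reliable and need never abstain. ■

**Example 2:** *A Mixing Source with Infinite Memory.* The following example is well known. Let the $Y_t$ be independent bits with $\Pr\{Y_t=1\}=p\in(0,\frac12)$, and let $X_t=Y_{t-1}\oplus Y_t$. Two parts of this sequence that are separated by one symbol are independent. The infinite past determines $Y_0$ through the law of large numbers, so $\Pr\{X_1=1|X_{-\infty}^0\}$ equals $p$ or $1-p$. Both values have positive probability given any finite past. Hence this conditional probability is not continuous on any set of full measure. ■

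Our starting point is the Sampled Pattern Matching predictor of Jacquet, Szpankowski and Apostol [8], which develops an idea of Ehrenfeucht and Mycielski [6]. It selects a suffix of $X_1^n$, finds its earlier copies (*markers*), and takes a vote among the symbols that follow them. For $\psi$-mixing sources satisfying a rate condition, [8] states that the probability of a worse than optimal decision is $O(n^{-\nu})$ for some $\nu<\frac12$. Such a bound is not summable, and it leaves room for infinitely many unannounced failures.

It is not obvious that the failures can be announced. A sample of length $n$ reveals the probabilities of typical words only up to a length of order $\log n$. A somewhat longer context may reverse the optimal decision, although it looks ordinary and has never been seen before. We shall prove that $\psi$-mixing restricts such contexts severely. The mixing inequality bounds the dependence across a gap from above and from below. At some places in the text the observed dependence is nearly the largest possible, and at others it is nearly the smallest possible. When such places alternate along a word, they determine the probability of that word, even if it is much too long to have occurred earlier. Our predictor looks for such an alternation at the end of $X_1^n$ and uses it as a certificate.

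Almost sure prediction has a long history. Cover [5] asked whether $P(\cdot|X_1^n)$ can be estimated with almost surely vanishing error for all ergodic sources. Bailey [2] and Ryabko [14] showed that it cannot (cf. also [7, 12]). Morvai [9] then gave a scheme that is consistent along stopping times for every stationary binary source. For ergodic sources of positive entropy his stopping times grow like a tower of exponentials, so only $O(\log^*n)$ of them precede $n$. Morvai and Weiss obtained denser schemes under regularity assumptions:

- estimation at all times, when the conditional probabilities are continuous [11];
- polynomially growing stopping times, when they are almost surely continuous [10];
- stopping times of density one, for finitarily Markovian sources whose memory length has an exponential tail [13].

The source of Example 2 satisfies none of these assumptions. Thus, as far as we know, [9] was the only result covering all $\psi$-mixing sources. Exponential forgetting of the past has likewise been studied under structural assumptions, for instance for hidden and pairwise Markov models (cf. [15]).

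Three ideas below come from earlier work. Passing to events that nearly attain a mixing coefficient is a device from Bradley's work on these coefficients [3, 4]. Maximizing an empirical statistic over the frequently observed words appears in [10]. Our first lower bound adapts Ryabko's use of contexts that have not yet been seen [14].

Section 2 describes the predictor and states the results. All proofs are in Section 3.

## 2 Main Results

We first define the predictor. We then state its guarantees and show in what sense they are best possible.

### 2.1 Certified Pattern Matching Predictor

Given $x_1^n$, let
$$k=\lfloor(\log_Vn)/100\rfloor ,$$
and let $\hat P(w)$ be the number of occurrences of $w$ in $x_1^n$ divided by $n$. A word $w$ is **frequent** if $1\le|w|\le4k$ and $\hat P(w)\ge n^{-1/10}$. The predictor has one parameter, a positive nondecreasing sequence $b(n)$ called the **budget**.

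1. *Choose a gap.* For frequent $u,v$ and $e\in\mathcal A^g$, put
$$\hat\rho_e(u,v)=\frac{\hat P(uev)}{\hat P(u)\hat P(v)},\qquad \hat\rho(u,v)=\sum_{e\in\mathcal A^g}\hat\rho_e(u,v).$$
Take the least $g\in\{1,\ldots,k\}$ such that $\frac12\le\hat\rho(u,v)\le2$ for all frequent $u,v$.

2. *Find the extremes.* Let $\hat R_e=\max\hat\rho_e(u,v)$ and $\hat r=\min\hat\rho(u,v)$, both over frequent $u,v$. With $\kappa=V^{-g}/100$, define the **slacks**
$$\hat H(u,e,v)=1-\frac{\hat\rho_e(u,v)}{\hat R_e},\qquad \hat L(u,f,v)=1-\min\left\{\frac{\hat r}{\hat\rho(u,v)},\ \frac{\hat\rho_f(u,v)}{\kappa}\right\}.$$

3. *Select a context.* A **chain** is a factorization of a suffix of $x_1^n$ of the form
$$m_1e_1y_1\ f_1\ m_2e_2y_2\ f_2\ \cdots\ f_{k-1}\ m_ke_ky_k, \tag{1}$$
where $e_i,f_i\in\mathcal A^g$, all $m_i$ and $y_i$ are frequent, and $|y_i|\ge k$. Its slack is the largest of the numbers $\hat H(m_i,e_i,y_i)$ and $\hat L(y_i,f_i,m_{i+1})$. Choose a chain of least slack. Denote this slack by $\Delta_n$, and let the **context** be $C_n=y_k$.

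4. *Vote.* The **forecast** $Q_n$ is the empirical law of the $k$-tuples that follow the copies of $C_n$ in $x_1^n$. The decision $\hat x_{n+1}$ is a most likely first symbol under $Q_n$. If no gap or no chain exists, set $\Delta_n=1$ and decide arbitrarily.

5. *Speak or abstain.* If $\Delta_n>0$, the **level** of time $n$ is $i=\lfloor1/\Delta_n\rfloor$. Abstain if at most $2^{-i}b(n)$ of the times $1,\ldots,n$ have level $i$. Otherwise, or if $\Delta_n=0$, speak.

Ties are broken by any fixed rule. The numerical constants are chosen for convenience.

**Example 3:** *Slacks for the Source of Example 2.* Take $g=1$ and replace frequencies by probabilities. Then $\rho\equiv1$, and $\rho_e(u,v)$ is the conditional probability that the symbol between $u$ and $v$ is $e$. Its supremum is $1$. So $H$ is small when $u$ and $v$ leave almost no doubt that this symbol is $e$, while $L$ vanishes unless the observed symbol is very surprising. A chain of small slack thus checks that successive pieces of the text give consistent reconstructions of the hidden bits $Y_t$. ■

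The algorithm needs the counts of the words of length at most $9k$, and there are $O(n^{0.09})$ such words. A chain lies within the last $10k^2$ symbols. Once the slacks are tabulated, dynamic programming finds the best chain in time polynomial in $\log n$.

### 2.2 Reliability of the CPM

Write $P(u*_gv)=\sum_{e\in\mathcal A^g}P(uev)$. We work with the following class.

**(MX) $\psi$-Mixing Source.** Let $\psi(g)\in[0,\infty]$ be the least number such that
$$|P(u*_gv)-P(u)P(v)|\le\psi(g)P(u)P(v)$$
for all words $u,v$ of positive probability. A stationary source is called *mixing* if $\psi(g)\to0$.

This class contains the sources of [8], all finitely dependent sources, and all hidden Markov sources with a finite, irreducible and aperiodic hidden chain.

Let $P(\cdot|w)$ be the conditional law of the *entire* future after $w$, and let $P_k(\cdot|w)$ be that of its first $k$ symbols. We use the distance $\|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|$. The error of the CPM is measured by
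$$d_n=\max\left\{\|P(\cdot|X_1^n)-P(\cdot|C_n)\|,\ \|P_k(\cdot|X_1^n)-Q_n\|\right\},$$
with $d_n=1$ if no context was selected. Clearly $\mathcal E_n\le2d_n$. Our main result is the following.

**Theorem 1.** *Suppose that*
$$\liminf_{n\to\infty}\frac{\log b(n)}{\log n}\ge1. \tag{2}$$
*On every input and for every $n$, the CPM abstains at most $b(n)$ times in the first $n$ steps. For every mixing source, almost surely $d_n\to0$ along the times at which it speaks. In particular, it is reliable.*

For example, $b(n)=n/\log(n+2)$ gives speaking times of density one. Suppose that all strings of the source are $\delta$-discriminant in the sense of [8], that is, the best symbol always leads by a fixed margin $\delta$. Then all but finitely many of the decisions that the CPM announces coincide with those of the optimal predictor.

Theorem 1 follows from two estimates. A small slack is almost never misleading, and the slack is usually small.

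**Theorem 2.** *Let the source be mixing.*

*(i) For all $\varepsilon,B>0$ there is $\gamma>0$ such that $\Pr\{\Delta_n\le\gamma,\ d_n>\varepsilon\}=O(n^{-B})$.*

*(ii) For every $\gamma>0$ there is $\nu>0$ such that $\Pr\{\Delta_n>\gamma\}=O(n^{-\nu})$.*

On the way we prove a statement about the source alone. Its rate is exponential however slowly $\psi$ decays.

**Theorem 3.** *For every mixing source and every $\varepsilon>0$ there are $C,c>0$ such that, for all $n\ge\ell\ge1$,*
$$\Pr\left\{\|P(\cdot|X_1^n)-P(\cdot|X_{n-\ell+1}^n)\|>\varepsilon\right\}\le Ce^{-c\ell}.$$

Finally, neither (2) nor the mixing condition can be relaxed. Recall that $\phi(g)$ is the supremum of the distance between the law of $X_{g+1}^\infty$ and its conditional law given an event determined by $X_{-\infty}^0$. The condition $\phi(g)\to0$ is implied by $\psi$-mixing, and it implies $\beta$-, $\rho$- and $\alpha$-mixing (cf. [4]).

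**Theorem 4.** *(i) Let $\nu>0$. Suppose that a selective predictor is reliable for all binary sources with exponentially decaying $\psi$. Then for one such source, with positive probability, it abstains more than $n^{1-\nu}$ times in the first $n$ steps for all large $n$.*

*(ii) Let $V\ge4$ and $\eta>0$. Suppose that a selective predictor is reliable for all sources with $\phi(g)=O(2^{-g/6})$. Then for one such source, with positive probability, its speaking times have lower density at most $\eta$.*

By Theorems 1 and 4(i), a predictor with budget $b$ that is reliable for all mixing sources exists **if and only if** (2) holds.

**Remark.** The constants in Theorems 2 and 3 depend on the source and on the prescribed accuracy. The predictor does not need to know them. We claim no uniformity over the class and no rate of decay for $d_n$.

## 3 Proof of the Main Results

We extend the source to a two-sided stationary sequence, and assume it to be mixing until Section 3.7. The letters $C,c$ denote positive constants that may change from line to line.

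We use two standard martingale tools (cf. [16]). The first is the Azuma inequality. The second is Lévy's extension of the Borel–Cantelli lemma: if $A_t\in\mathcal F_{t+1}$ for a filtration $(\mathcal F_t)$, then, almost surely, infinitely many $A_t$ occur if and only if $\sum_t\Pr\{A_t|\mathcal F_t\}=\infty$. The Azuma inequality will be needed in the following forms.

**Lemma 1.** *(i) Let $|\xi_t|\le M$, let $\xi_t$ be $\mathcal F_{t+d}$-measurable, and let $\mathbf E[\xi_t|\mathcal F_t]\le0$. Then for $\lambda>0$*
$$\Pr\{\xi_1+\cdots+\xi_\ell\ge\lambda\}\le d\exp\left(-\frac{\lambda^2}{2\ell d^2M^2}\right).$$

*(ii) Let $N$ count the occurrences of $w$ that start in a given interval of $\ell$ positions. If $\psi(G)\le1$ and $d=G+|w|$, then*
$$\Pr\{|N-\ell P(w)|\ge\ell\psi(G)P(w)+\lambda\}\le2d\exp\left(-\frac{\lambda^2}{8\ell d^2}\right).$$

*(iii) Fix $\eta>0$ and a function of finitely many symbols. The average of $\ell$ consecutive shifts of this function is within $\eta$ of its mean with probability at least $1-Ce^{-c\ell}$.*

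**Proof.** For (i), split the indices into residue classes modulo $d$. Each class gives a supermartingale with at most $\ell$ increments, and one class must contribute at least $\lambda/d$.

For (ii), let $\mathcal F_t=\sigma(X_s:s<t-G)$. Given $\mathcal F_t$, the probability that $w$ starts at $t$ lies between $(1-\psi(G))P(w)$ and $(1+\psi(G))P(w)$. Apply (i) in both directions with $M=2$.

Part (iii) follows from (ii) with a large fixed $G$, since the function is a linear combination of indicators of words. ∎

### 3.1 A Road-map

Call a gap $g\ge1$ **admissible** if
$$\rho(u,v):=\frac{P(u*_gv)}{P(u)P(v)}\in\left[\tfrac12,2\right]$$
for all nonempty $u,v$ of positive probability. All large gaps are admissible. Until Section 3.5 we fix an admissible $g$ and write $*$ for $*_g$. For $e\in\mathcal A^g$ put
$$\rho_e(u,v)=\frac{P(uev)}{P(u)P(v)},\qquad R_e=\sup_{u,v}\rho_e(u,v),\qquad r=\inf_{u,v}\rho(u,v).$$
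Then $P(e)\le R_e\le2$ and $r\ge\frac12$. For all nonempty words $u,v$ we have
$$P(uev)\le R_eP(u)P(v),\qquad P(u*v)\ge rP(u)P(v). \tag{3}$$

A **joint** is a triple $(u,e,v)$ of nonempty words, each of positive probability, with $|e|=g$. Its true slacks $H$ and $L$ are defined as in Step 2, without the hats. They lie in $[0,1]$. A joint is **$\gamma$-high** if $H\le\gamma$, and **$\gamma$-low** if $L\le\gamma$.

The proof uses three properties.

**Property 1 (Screening).** *After a high joint, the text to the left of the joint is almost irrelevant for the future.*

**Property 2 (Propagation).** *If high and low joints alternate, the last high joint remains high when its left word is extended over all the preceding ones.*

**Property 3 (Anchors).** *There is a fixed word most of whose occurrences contain both a low joint and a high joint, with exponentially high probability.*

Together these give Theorem 3. By that theorem, with summable failure probability, only the last $Jk$ symbols matter, where $J$ is a large constant. Words of that length may be far too long for their probabilities to be estimated. However, $J-1$ applications of Property 2 reduce the relevant past from $Jk$ symbols to the context $C_n$. The hypotheses of these applications involve only words of length at most $9k$, so the predictor can check them.

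### 3.2 Screening and Propagation Properties

**Lemma 2.** *If $P(uev)>0$, then $\|P(\cdot|uev)-P(\cdot|v)\|\le H(u,e,v)$.*

**Proof.** Write $H=H(u,e,v)$. By (3), for every word $y$,
$$P(y|uev)\le\frac{R_eP(u)P(vy)}{P(uev)}=\frac{P(y|v)}{1-H}.$$
Hence $P(\cdot|v)\ge(1-H)P(\cdot|uev)$ as measures, which gives the claim. ∎

The next lemma is the central step, and it uses both inequalities in (3). Put $\Lambda=12/\kappa$.

**Lemma 3.** *Let $(w_1,f,w_2)$ be $\gamma$-low and let $(w_2,e,w_3)$ be $\gamma$-high.*

*(a) If $P(w_1fw_2)>0$, then $(w_1fw_2,e,w_3)$ is $\Lambda\gamma$-high.*

*(b) If $(w_0,e',w_1)$ is $\gamma$-high and $P(w_0e'w_1fw_2)>0$, then $(w_0e'w_1fw_2,e,w_3)$ is $\Lambda\gamma$-high.*

**Proof.** We may assume $\Lambda\gamma<1$, so that $\gamma<\frac12$. In case (a) let $p$ be the empty word and $M=1$. In case (b) let $p=w_0e'$ and $M=R_{e'}P(w_0)$. In both cases
$$P(pw)\le MP(w)\ \text{ for all nonempty }w,\qquad P(pw_1)\ge(1-\gamma)MP(w_1). \tag{4}$$

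We now let the word in the middle gap vary. For $h\in\mathcal A^g$ define
$$D(h)=MR_eP(w_1hw_2)P(w_3)-P(pw_1hw_2ew_3).$$
By (4) and the upper bound in (3), every $D(h)$ is nonnegative. By the lower bound in (3),
$$P(pw_1*w_2ew_3)\ge rP(pw_1)P(w_2ew_3)\ge r(1-\gamma)^2MR_eP(w_1)P(w_2)P(w_3).$$
Since $r\ge(1-\gamma)\rho(w_1,w_2)$ and $\rho\le2$, we obtain
$$\begin{aligned}
D(f)\le\sum_hD(h)&\le\left(1-(1-\gamma)^3\right)\rho(w_1,w_2)\,MR_eP(w_1)P(w_2)P(w_3)\\
&\le6\gamma\,MR_eP(w_1)P(w_2)P(w_3).
\end{aligned}$$

The low joint also gives $P(w_1fw_2)\ge\frac\kappa2P(w_1)P(w_2)$. Therefore
$$\begin{aligned}
P(pw_1fw_2ew_3)&\ge(1-\Lambda\gamma)MR_eP(w_1fw_2)P(w_3)\\
&\ge(1-\Lambda\gamma)R_eP(pw_1fw_2)P(w_3),
\end{aligned}$$
where the last step uses (4). ∎

### 3.3 Anchor Property

We first find a low joint and a high joint that share a word.

**Lemma 4.** *For every $\gamma_0>0$ there are a $\gamma_0$-low joint $(u,f,m)$ and a $\gamma_0$-high joint $(m,e,v)$ with $\rho_f(u,m)\ge V^{-g}/2$.*

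**Proof.** Fix $e$ with $P(e)>0$, and let $\eta>0$. Choose words such that $\rho(u,m')\le r+\eta$ and $\rho_e(m'',v)\ge R_e-\eta$. For large $G$, draw $m=m'zm''$ at random, giving $z\in\mathcal A^G$ the weight $P(m'zm'')/P(m'*_Gm'')$. By (MX), as $G\to\infty$,
$$\mathbf E\,\rho(u,m)=\frac{P(u*m'*_Gm'')}{P(u)P(m'*_Gm'')}\to\rho(u,m'),$$
$$\mathbf E\,\rho_e(m,v)=\frac{P(m'*_Gm''ev)}{P(m'*_Gm'')P(v)}\to\rho_e(m'',v).$$
Hence some $m$ satisfies
$$(\rho(u,m)-r)+(R_e-\rho_e(m,v))\le3\eta .$$
Both terms are nonnegative. Choose $f$ to maximize $\rho_f(u,m)$, so that $\rho_f(u,m)\ge V^{-g}/2>\kappa$. Then $L(u,f,m)\le6\eta$ and $H(m,e,v)\le3\eta/R_e$. It remains to take $\eta$ small. ∎

Given $\gamma\in(0,1)$, apply Lemma 4 with $\gamma_0=\min\{\kappa\gamma/2,\,1/(2\Lambda)\}$. We call
$$W=ufmev$$
the **anchor** for $\gamma$. Put $q=R_eP(m)P(v)$. Lemma 3(a) gives
$$P(W)\ge\tfrac12R_eP(ufm)P(v)\ge25\kappa\,qP(u)>0. \tag{5}$$

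An occurrence of $W$ inside $X_a^b$ gives a factorization $X_a^b=x\,f\,m\,e\,y$, in which $x$ ends with $u$ and $y$ begins with $v$. We call the occurrence **left-good for $a$** if $(x,f,m)$ is $\gamma$-low. We call it **right-good for $b$** if $(m,e,y)$ is $\gamma$-high.

**Lemma 5.** *There are $C,c>0$ with the following property. Let $I$ be an interval of $\ell$ positions, and let $a,b$ be such that any occurrence of $W$ starting in $I$ lies inside $[a,b]$. Then, with probability at least $1-Ce^{-c\ell}$:*

- *some occurrence of $W$ starts in $I$;*
- *at least $9/10$ of these occurrences are left-good for $a$;*
- *at least $9/10$ of them are right-good for $b$.*

*The constants do not depend on $I$, $a$ or $b$.*

**Proof.** Goodness depends on arbitrarily many symbols. We shall bound the conditional probability of a bad occurrence by the conditional mean of a function of boundedly many symbols.

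*The left side.* For $t\in I$ let $x_t=X_a^{t+|u|-1}$ and $\mathcal F_t=\sigma(x_t)$. Let $U_t$ indicate that $x_t$ ends with $u$. Let $\beta_t$ indicate that an occurrence of $W$ starts at $t$ and is not left-good. If $U_t=1$, then by (3)
$$\Pr\{W\text{ starts at }t\,|\,\mathcal F_t\}=\frac{P(x_tfmev)}{P(x_t)}\le q\,\rho_f(x_t,m).$$
If $(x_t,f,m)$ is not $\gamma$-low, then either $\rho_f(x_t,m)<\kappa$, or
$$\rho_f(x_t,m)\le\rho(x_t,m)<\frac{\rho(x_t,m)-r}{\gamma}.$$
Since $\rho(x_t,m)\ge r$ always holds, in every case
$$\mathbf E[\beta_t|\mathcal F_t]\le qU_t\left(\kappa+\frac{\rho(x_t,m)-r}{\gamma}\right)=\mathbf E[\theta_t|\mathcal F_t],$$
where
$$\theta_t=qU_t\left(\kappa+\frac1\gamma\left(\frac{1(m\text{ starts at }t+|u|+g)}{P(m)}-r\right)\right).$$
The variable $\theta_t$ is a fixed function of $X_t^{t+|W|-1}$. Using $\rho(u,m)-r\le2\gamma_0\le\kappa\gamma$ and (5), we find
$$\mathbf E\theta_t=qP(u)\left(\kappa+\frac{\rho(u,m)-r}\gamma\right)\le2\kappa qP(u)\le0.08\,P(W).$$
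Apply Lemma 1(i) to $\beta_t-\theta_t$ with $d=|W|$, and Lemma 1(iii) to $\theta_t$. This gives $\sum_{t\in I}\beta_t\le0.09\,\ell P(W)$ with probability at least $1-Ce^{-c\ell}$.

*The right side.* Let $y_t=X_{t+|ufme|}^b$ and $\mathcal F'_t=\sigma(y_t)$. These fields increase as $t$ decreases. Let $U'_t$ indicate that $y_t$ begins with $v$. Let $\beta'_t$ indicate that an occurrence of $W$ starts at $t$ and is not right-good. If $U_t'=1$, then by (3) and (5)
$$\Pr\{W\text{ starts at }t\,|\,\mathcal F'_t\}\le R_eP(ufm)\le\frac{2P(W)}{P(v)}.$$
An occurrence that is not right-good has $H(m,e,y_t)>\gamma$, and $H$ is nonnegative. Thus
$$\mathbf E[\beta'_t|\mathcal F'_t]\le\frac{2P(W)}{\gamma P(v)}\,U'_t\,H(m,e,y_t)=\mathbf E[\theta'_t|\mathcal F'_t],$$
where
$$\theta'_t=\frac{2P(W)}{\gamma P(v)}\,U'_t\left(1-\frac{1(me\text{ starts at }t+|uf|)}{R_eP(m)}\right).$$
Again $\theta'_t$ is a fixed function of $X_t^{t+|W|-1}$, and
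$$\mathbf E\theta'_t=\frac{2P(W)H(m,e,v)}\gamma\le\kappa P(W)\le0.08\,P(W).$$
The same argument, in reversed time, bounds $\sum_{t\in I}\beta'_t$ by $0.09\,\ell P(W)$.

Finally, by Lemma 1(iii), at least $0.9\,\ell P(W)$ occurrences of $W$ start in $I$ with probability at least $1-Ce^{-c\ell}$. ∎

### 3.4 Forgetting and the Existence of Chains

**Proof of Theorem 3.** Assume $\varepsilon<1$, and take the anchor $W$ for $\gamma=\varepsilon/(2\Lambda)$. By enlarging $C$ we may assume $\ell\ge2|W|$. Let $I$ consist of the first $\lceil\ell/2\rceil$ positions of $[n-\ell+1,n]$.

Apply Lemma 5 with $b=n$, once for $a=1$ and once for $a=n-\ell+1$. With probability at least $1-Ce^{-c\ell}$, some occurrence is right-good for $n$ and left-good for both values of $a$. It gives two factorizations $X_a^n=xfmey$ with the same word $y$. In each of them the joint $(xfm,e,y)$ is $\frac\varepsilon2$-high, by Lemma 3(a). By Lemma 2, both laws $P(\cdot|X_a^n)$ are within $\varepsilon/2$ of $P(\cdot|y)$. ∎

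We next link anchors together. Some care is needed, because the goodness of one anchor depends on where its neighbors are placed.

**Lemma 6.** *Let $\gamma\in(0,1)$. With probability $1-O(k^2e^{-ck})$, some suffix of $X_1^n$ of length at most $3k^2$ has a factorization of the form (1) in which:*

- *$1\le|m_i|\le4k$ and $k\le|y_i|\le4k$;*
- *every $(m_i,e_i,y_i)$ is $\gamma$-high;*
- *every $(y_i,f_i,m_{i+1})$ is $\gamma$-low.*

**Proof.** Take the anchor $W=ufmev$ for $\gamma$, and assume $k\ge|W|$. Divide the last $3k^2$ positions into $k$ consecutive intervals of length $3k$. Let $I_i$ be the first $k$ positions of the $i$th interval, and let $T_i\subset I_i$ be the set of positions at which $W$ starts.

Apply Lemma 5 to:

- $I_i$ with $b=t+|u|-1$, for every $i<k$ and $t\in I_{i+1}$;
- $I_{i+1}$ with $a=s+|ufme|$, for every $i<k$ and $s\in I_i$;
- $I_k$ with $b=n$.

The unspecified endpoint is $a=1$ or $b=n$. There are at most $2k^2$ applications, and we assume that all their conclusions hold. Below, "right-good for $t$" and "left-good for $s$" refer to the endpoints just listed.

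For $i<k$, call $s\in T_i$ *promising* if it is right-good for at least half of the $t\in T_{i+1}$. At most $1/10$ of all pairs $(s,t)\in T_i\times T_{i+1}$ fail right-goodness, so at most $1/5$ of $T_i$ is not promising. Call $s\in T_k$ promising if it is right-good for $b=n$. The same bound holds for $T_k$.

Choose a promising $t_1\in T_1$. Given a promising $t_i$ with $i<k$, at least half of the $t\in T_{i+1}$ make $t_i$ right-good. At most $1/10$ of $T_{i+1}$ is not left-good for $t_i$, and at most $1/5$ is not promising. Since $\frac12>\frac1{10}+\frac15$, we can choose $t_{i+1}$ meeting all three requirements.

Now put $m_i=m$, $e_i=e$, $f_i=f$, and
$$y_i=X_{t_i+|ufme|}^{\,t_{i+1}+|u|-1}\quad(i<k),\qquad y_k=X_{t_k+|ufme|}^{\,n}.$$
The joints have the required slacks by construction. The length bounds follow from $2k<t_{i+1}-t_i<4k$, from $2k\le n-t_k<3k$, and from $|W|\le k$. ∎

### 3.5 Accuracy of the Empirical Slacks

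Fix $g_0\ge1$ with $\psi(g_0)\le\frac14$. Let $\mathcal G_n$ be the event that $P(X_1^n)>0$ and
$$|\hat P(w)-P(w)|\le\psi(k)P(w)+n^{-2/5}\quad\text{whenever }1\le|w|\le9k. \tag{6}$$
Apply Lemma 1(ii) with $G=k$, $\ell=n-|w|+1$ and $\lambda=n^{3/5}/2$, and sum over the $O(n^{0.09})$ words. This shows that $\Pr\{\mathcal G_n^c\}=O(n^{-B})$ for every $B$.

**Lemma 7.** *There are numbers $\eta_n\to0$ such that the following hold on $\mathcal G_n$ for all large $n$.*

*(a) Step 1 selects an admissible gap $g\le g_0$.*

*(b) For this gap, $|\hat H-H|\le\eta_n$ and $|\hat L-L|\le\eta_n$ at every joint $(u,e,v)$ with $u$ and $v$ frequent.*

*(c) If a context is selected, then $\|Q_n-P_k(\cdot|C_n)\|\le\eta_n$.*

**Proof.** All estimates below are uniform on $\mathcal G_n$. By (6), $P(u)=(1+o(1))\hat P(u)$ for frequent $u$. Hence for $|e|\le g_0$ and frequent $u,v$,
$$\hat\rho_e(u,v)=(1+o(1))\rho_e(u,v)+O(n^{-1/5}). \tag{7}$$
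Moreover, every fixed word of positive probability is frequent for large $n$.

By (7), the gap $g_0$ passes the test of Step 1. If $g<g_0$ is not admissible, then some fixed pair has $\rho(u,v)$ outside the closed interval $[\frac12,2]$, so $g$ fails the test for large $n$. This proves (a).

For each of the finitely many admissible $g\le g_0$, the ratios are bounded by $2$. So (7) gives $\hat\rho_e-\rho_e=o(1)$ uniformly over frequent pairs. Fixed pairs come arbitrarily close to the extremes $R_e$ and $r$, and therefore $\hat R_e\to R_e$ and $\hat r\to r$. Since $R_e\ge P(e)>0$ and $\rho\ge\frac12$, part (b) follows.

For frequent $y$, inequality (6) gives
$$\sum_{w\in\mathcal A^k}|\hat P(yw)-P(yw)|\le\psi(k)P(y)+n^{1/100-2/5}=o(P(y)).$$
The forecast $Q_n(w)$ is proportional to $\hat P(C_nw)$, so (c) follows by normalizing. ∎

### 3.6 Finishing the Proof of Theorems 1 and 2

**Proof of Theorem 2(i).** Assume $\varepsilon<1$. Apply Theorem 3 with accuracy $\varepsilon/3$ and sum over $\ell$. Since $k$ is of order $\log n$, there is a fixed integer $J$ such that, with probability $1-O(n^{-B})$,
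$$\|P(\cdot|X_1^n)-P(\cdot|X_{n-\ell+1}^n)\|\le\varepsilon/3\quad\text{for all }Jk\le\ell\le n. \tag{8}$$
Only after $J$ has been fixed do we choose the slack. Let $\Lambda_0=1200V^{g_0}$, which bounds $\Lambda$ for all $g\le g_0$, and set
$$\gamma=\frac{\varepsilon}{6\Lambda_0^{J}} .$$

Let $n$ be so large that Lemma 7 applies, $k\ge J$ and $\eta_n\le\gamma$. Suppose that $\mathcal G_n$ and (8) hold and that $\Delta_n\le\gamma$. Then a chain was selected, and by Lemma 7 its true slacks are at most $2\gamma$. Put $j=k-J+1$ and consider the final part of the chain,
$$S=m_je_jy_j\ f_j\ \cdots\ f_{k-1}\ m_ke_ky_k .$$
By Lemma 3(b) and induction on $i$, the joint
$$(m_je_jy_jf_j\cdots m_i,\ e_i,\ y_i)$$
is $2\gamma\Lambda_0^{i-j}$-high for $j\le i\le k$. Taking $i=k$ in Lemma 2, we get
$$\|P(\cdot|S)-P(\cdot|C_n)\|\le\varepsilon/3 .$$
The word $S$ is a suffix of $X_1^n$ of length at least $Jk$, so (8) applies to it. Together with Lemma 7(c), this yields $d_n\le\varepsilon$. ∎

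**Proof of Theorem 2(ii).** Assume $\gamma<1$, and apply Lemma 6 with $\gamma/2$ to every admissible $g\le g_0$. The total failure probability is $O(n^{-\nu})$ for some $\nu>0$.

Next consider the subwords $w$ of the last $3k^2$ symbols that have length at most $4k$. The probability that one of them has $P(w)<2n^{-1/10}$ is at most
$$3k^2\cdot4k\cdot V^{4k}\cdot2n^{-1/10}=O(k^3n^{-0.06}).$$
Outside this event, on $\mathcal G_n$ and for large $n$, all these subwords are frequent. The factorization of Lemma 6 for the selected gap is then a chain. By Lemma 7(b), $\Delta_n\le\gamma/2+\eta_n\le\gamma$. ∎

**Proof of Theorem 1.** Suppose that the last abstention of level $i$ up to time $n$ occurs at time $n'$. By Step 5 there are at most $2^{-i}b(n')\le2^{-i}b(n)$ abstentions of this level. Summing over $i\ge1$ proves the budget bound.

Now fix $i$, and let $N_i(n)$ count the times $t\le n$ of level $i$. Each such time has $\Delta_t>1/(i+1)$. By Theorem 2(ii), $\mathbf EN_i(n)=O(n^{1-\nu})$ for some $\nu\in(0,1)$. Markov's inequality, the Borel–Cantelli lemma along powers of two, and monotonicity give $N_i(n)=O(n^{1-\nu/2})$ almost surely.

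By (2), $N_i(n)\le2^{-i}b(n)$ for all large $n$. So the predictor speaks only finitely often at each level, and $\Delta_n\to0$ along the speaking times.

Finally, let $\varepsilon>0$ and take $\gamma$ from Theorem 2(i) with $B=2$. Almost surely, $\Delta_n\le\gamma$ implies $d_n\le\varepsilon$ for all large $n$. Letting $\varepsilon$ tend to zero along a sequence completes the proof. ∎

### 3.7 Proof of Theorem 4

In both parts the source is specified by a table $F$, which we then choose at random.

**Part (i).** Assume $\nu<1$. Fix a large integer $h$, and call $M=0^{2h}1$ the *flag*. Two flags cannot overlap. Cutting a binary sequence after each flag divides it into *blocks*.

Let $F$ assign a bit to every possible block other than $M$. The first bit after a block $w\ne M$ equals $F(w)$ with probability $\frac34$. All other bits are fair. Every bit has conditional probability at least $\frac14$, and the process regenerates after each occurrence of $MM$. The regeneration cycles have finite mean, so there is a stationary version $P_F$.

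*The source is mixing.* The probability that a word $v$ immediately follows a given past equals $2^{-|v|}$ times one factor in $[\frac12,\frac32]$ for each biased bit. At most two of these factors depend on the past. One belongs to a flag that contains the last symbol of the past, and the other to the first flag lying entirely in $v$. So the probabilities of $v$ after any two pasts have ratio at most $9$, and each of them is at most $9P_F(v)$.

Now couple two continuations from different pasts. In each stretch of $2|M|$ symbols, they can both be made to emit $MM$ with probability at least $4^{-2|M|}$. After that they are made identical. Hence the two probabilities of seeing $v$ after a gap of length $g$ differ by at most $9P_F(v)$ times the probability of not having coupled. Averaging over the pasts gives
$$\psi(g)\le9\left(1-4^{-2|M|}\right)^{\lfloor g/(2|M|)\rfloor}.$$

*The predictor must abstain after new blocks.* Choose the entries of $F$ as independent fair bits. Generate the sequence from $P_F$ conditioned on starting with $MM$. This event has positive probability, so the conditioning preserves reliability.

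Call a time *fresh* if a block $w\ne M$ ends there for the first time. The sample up to a fresh time has used only other entries of $F$. Given the sample and those entries, $F(w)$ is still a fair bit. If the predictor speaks at this time, then with conditional probability at least $\frac12$ its excess error is at least $\frac12$. By Lévy's lemma, a reliable predictor almost surely abstains at all but finitely many fresh times.

*There are many fresh times.* Consider the first $N$ blocks after the initial $MM$, and call a block *long* if its length exceeds $\ell=\lceil4\log_2N\rceil$. Given $F$ and the earlier blocks, the law of a block has density in $[\frac12,\frac32]$ with respect to its law under fair coin tossing. Split $\ell$ fair bits into consecutive groups of $h$. If no complete group consists of zeros, these bits contain no flag. Hence a block is long with conditional probability at least
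$$\tfrac12(1-2^{-h})^\ell\ge N^{-\nu/2},$$
provided that $h$ was chosen large enough and $N$ is large. By the Azuma inequality, at least $\frac12N^{1-\nu/2}$ of the $N$ blocks are long, except with a probability that is summable in $N$.

Each particular long block has conditional probability at most $N^{-4}$. So two long blocks among the first $N$ coincide with probability at most $N^{-2}$, which is also summable.

Finally, any stretch of $|M|$ symbols is a flag with conditional probability at least $4^{-|M|}$. Thus, almost surely, at least $cn$ blocks end by time $n$ for all large $n$. Consequently there are at least $c\,n^{1-\nu/2}$ fresh times up to $n$, and the number of abstentions eventually exceeds $n^{1-\nu}$. By Fubini's theorem this holds for some fixed $F$, almost surely on the event that the sequence starts with $MM$. This proves (i).

**Part (ii).** Assume $\eta<1$. Let $s_1=4$, $s_{j+1}=4^{s_j}$ and $\delta_j=\eta2^{-j}$. For each $j$, a table $F_j$ assigns to every binary word of length $5s_j$ either a blank or a binary word of length $s_j$.

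Let $(Y_t)$ be independent fair bits. The $j$th *key* at time $t$ is $K_j(t)=Y_{t-6s_j}^{t-s_j-1}$. The *type* of $t$ is the least $j$ for which $F_j(K_j(t))$ is not blank, and it is infinite if there is no such $j$. Set $Z_t=1$ if $t$ has a finite type $j$ and
$$Y_{t-s_j}^{t-1}=F_j(K_j(t)),$$
and set $Z_t=0$ otherwise. The source $X_t=(Y_t,Z_t)$ is stationary and has four letters.

*The source is $\phi$-mixing.* For $t\ge1$, let $\tilde Z_t=Z_t$ if $t$ has a type $j$ with $6s_j<t$, and let $\tilde Z_t=0$ otherwise. For fixed tables, $\tilde Z_t$ is a function of $Y_1^{t-1}$.

Condition on $Y_{-\infty}^0$. There are two ways to have $Z_t\ne\tilde Z_t$.

- The type $j$ satisfies $t/6\le s_j<t$. For each such $j$, the required match has probability at most $2^{-s_j}$.
- The type $j$ satisfies $s_j\ge t$. All these keys are already determined, and only the least such $j$ with a nonblank entry can be the type. The match then prescribes $Y_1^{t-1}$.

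Therefore, for all tables,
$$\Pr\{Z_t\ne\tilde Z_t\,|\,Y_{-\infty}^0\}\le4\cdot2^{-t/6}. \tag{9}$$
The sequence $(Y_t,\tilde Z_t)_{t\ge1}$ is independent of $Y_{-\infty}^0$, which determines $X_{-\infty}^0$. Summing (9) over $t>g$ gives $\phi(g)=O(2^{-g/6})$.

By (9) we also have $\Pr\{Z_t\ne\tilde Z_t|X_1^{t-1}\}\to0$ almost surely. A guess of $X_t$ whose second coordinate differs from $\tilde Z_t$ therefore has excess error $\frac12-o(1)$. A reliable predictor makes only finitely many such guesses.

*The predictor must usually abstain.* Choose all table entries independently. An entry of $F_j$ is blank with probability $1-\delta_j$ and uniform otherwise. The $j$th *window* consists of the times $6s_j<t\le s_{j+1}$. A time in this window is *open* if its type is not smaller than $j$.

The keys $K_j(1),\ldots,K_j(s_{j+1})$ are distinct except with probability $s_{j+1}^22^{-5s_j}=2^{-s_j}$. So, almost surely, they are distinct for all large $j$.

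For $t$ in the $j$th window, let $\mathcal F_t$ be generated by the whole sequence $Y$, the tables $F_i$ with $i<j$, and the entries $F_i(K_i(t'))$ for all $i$ and all $1\le t'<t$. This is a filtration. It determines the predictor's action concerning $X_t$, and it determines whether $t$ is open. If $t$ is open and the keys are distinct, then the entry $F_j(K_j(t))$ has not been revealed, and
$$\Pr\{\tilde Z_t=1|\mathcal F_t\}=\delta_j2^{-s_j}.$$
Any guess then disagrees with $\tilde Z_t$ with at least this conditional probability.

Let $N_j$ be the number of open times $t$ in the $j$th window for which the predictor guesses $X_t$. Lévy's lemma and reliability give $\sum_j\delta_j2^{-s_j}N_j<\infty$ almost surely. Since $\delta_j2^{-s_j}s_{j+1}\to\infty$, it follows that $N_j/s_{j+1}\to0$.

A time in the window fails to be open with probability at most $\sum_i\delta_i=\eta$, and $6s_j/s_{j+1}\to0$. By Fatou's lemma, the lower density of the speaking times has expectation at most $\eta$. Hence, for some fixed tables, it is at most $\eta$ with positive probability. This completes the proof of Theorem 4. ∎
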